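\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\allowdisplaybreaks

\begin{document}

\title{Age of Gossip in Jammed Ring Networks: \\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ nodes on a ring that track a changing file through Poisson updates from a source and from their neighbors, while $\tilde n\geq 1$ jammers permanently cut $\tilde n$ distinct links. Kaswan and Ulukus showed that, for fixed rate parameters and $\tilde n=cn^\alpha$, the average \emph{version age} has order $\sqrt n$ if $\alpha<\frac12$ and order $n^\alpha$ if $\alpha\geq\frac12$. We give a short, self-contained proof of their theorem. Both bounds are read directly from one balance equation, which we never solve. The lower bound comes from a set of nodes that minimizes its age plus half its size, and the upper bound from the fact that all terms of the equation are nonnegative. For every $n$ and every placement of the jammers, we find that the normalized average age lies between $\max\{\tilde n,\sqrt n-\frac12\}$ and $\tilde n+3\sqrt n$.
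\end{abstract}

\section{Introduction}

We study how stale a gossiping ring becomes when some of its links are jammed. A source obtains new versions of a file at rate $\lambda_s$ and updates each of $n$ nodes at rate $\frac{\lambda}{n}$. Every link of the ring carries updates at rate $\frac{\lambda}{2}$ in each direction, unless one of $\tilde n$ jammers has cut it. Kaswan and Ulukus \cite[Thms.~3 and~4]{KU22} proved that, with $\lambda$ and $\lambda_s$ fixed and $\tilde n=cn^\alpha$, the average version age has order $\max\{\sqrt n,n^\alpha\}$. We ask two questions: Can this law be proved without computing the age of any network? Can all jammer placements be handled at once, without finding the best and the worst?

Gossip protocols go back to the maintenance of replicated databases \cite{Demers87}, and have traditionally been judged by the time needed to spread a fixed message, e.g., \cite{Karp00}. When the message keeps changing, a natural measure is the number of versions by which a node trails the source; see the survey \cite{Survey}. For this measure, \cite{Yates21} gives a linear recursion over sets of nodes, \cite{BBU21} solves it on the intact ring to obtain the order $\sqrt n$, and \cite{SU23} rewrites it as a balance equation and iterates the resulting inequalities on a grid.

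Jamming is analyzed in \cite{KU22}, and by the same method in its extended version \cite{KU23}. The jammers break the ring into line networks, and the proof then has four stages. A reflection argument shows that the ends of a line are its stalest nodes. Explicit sums of products compare each line with a ring of the same size, called a mini-ring. An exchange argument finds the extreme jammer placements for the mini-rings. Finally, the sums of products are estimated by Gaussian integrals.

A probabilistic approach is due to Maranzatto and Michelen \cite{MM24}. On graphs of bounded degree in which each node splits its rate equally among its neighbors, they show that the age of a node has the order of the least $m$ with $m|B_m|\geq n$, where $B_m$ is the ball of radius $m$ around it. For a line of $n_0$ nodes, this is the order $\max\{n/n_0,\sqrt n\}$ that we obtain below, although their rates differ from ours at the ends of the line. Their proof identifies the age with a first passage time by reversing time, and then uses two tail bounds for sums of exponential variables and a union bound over paths. More recently, \cite{SU26} traces sample paths backwards to study the scaling in probability on rings with renewal updates.

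In this paper, we prove that, for all $1\leq\tilde n\leq n$ and every placement of the jammers, the average version age $\Delta^\ell$ satisfies
\begin{align}\label{eqn:main}
\max\Big\{\tilde n,\ \sqrt n-\frac12\Big\}\leq\frac{\lambda}{\lambda_s}\Delta^\ell\leq\tilde n+3\sqrt n.
\end{align}
This contains both scaling theorems of \cite{KU22}. It also gives the leading constant for $\alpha>\frac12$, which the argument of \cite{KU22} determines within a factor of two. The proof consists of the balance equation, two lemmas of a few lines each, and an average over the nodes. It uses none of the four stages above, and it needs no time reversal or tail bound.

The balance equation is \cite[Thm.~1]{Yates21} in the arrangement of \cite[Eq.~(4)]{SU23}, and we include its derivation. Our upper bound trades the time $n/k$ that $k$ nodes wait for the source against the time needed to cross them, a trade-off that appears in probabilistic form in \cite{MM24,SU26}. What we add is a way to read both bounds off the balance equation. In particular, the $\sqrt n$ lower bound applies it to a single extremal set, in the manner of a discrete maximum principle. As a supplement, the same device reproves the mini-ring comparison of \cite{KU22}. We neither use nor reprove the auxiliary monotonicity and placement results \cite[Thms.~1 and~2]{KU22}.

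\section{System Model and Preliminaries}

We use the model of \cite{KU22}. All updates occur at the points of independent Poisson processes. The rates are $\lambda_s>0$ for new versions at the source, $\frac{\lambda}{n}>0$ from the source to each node, and $\frac{\lambda}{2}$ in each direction of each unjammed link. A node that receives a version keeps the newer of that version and its own. The jammers cut $\tilde n$ distinct links of the ring for all time, where $1\leq\tilde n\leq n$, and all other rates stay unchanged.

The version age $\Delta_i(t)$ is the number of versions by which node $i$ is behind the source at time $t$. The initial ages are arbitrary fixed nonnegative integers. For a nonempty set $S$ of nodes, let $\Delta_S(t)=\min_{i\in S}\Delta_i(t)$, and define its long-term age and its normalized age by
\begin{align}
\Delta_S=\lim_{t\to\infty}\mathbb{E}[\Delta_S(t)],\qquad v_S=\frac{\lambda}{\lambda_s}\Delta_S.
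\end{align}
Lemma~\ref{lemma:balance} shows that the limit exists for the sets we use. We write $\Delta_i$ and $v_i$ when $S=\{i\}$. The average age of the jammed ring is $\Delta^\ell=\frac1n\sum_{i=1}^n\Delta_i$. Since enlarging a set cannot raise a minimum,
\begin{align}\label{eqn:monotone}
v_S\geq v_T\geq0\quad\text{whenever } S\subseteq T.
\end{align}

The $\tilde n$ cuts leave exactly $\tilde n$ line networks, some of which may be single nodes. We first look at one of them.

\section{Version Age in a Line Network}

Fix a line $L$ with $n_0$ nodes. A \emph{block} is a nonempty set $S$ of consecutive nodes of $L$. Let $\partial S$ be the set of nodes of $L\setminus S$ adjacent to $S$. Then $|\partial S|\leq2$, the set $\partial S$ is empty only for $S=L$, and $S\cup\{j\}$ is a block for each $j\in\partial S$.

\begin{lemma}\label{lemma:balance}
For every block $S$, the limit $\Delta_S$ exists, and
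\begin{align}\label{eqn:balance}
1=\frac{|S|}{n}\,v_S+\frac12\sum_{j\in\partial S}\big(v_S-v_{S\cup\{j\}}\big).
\end{align}
\end{lemma}

\begin{Proof}
Only three kinds of events change $\Delta_S(t)$. At rate $\lambda_s$, a new version raises it by one. At rate $\frac{\lambda|S|}{n}$, the source updates a node of $S$ and resets it to zero. At rate $\frac\lambda2$ for each $j\in\partial S$, node $j$ updates its neighbor in $S$ and replaces it by $\Delta_{S\cup\{j\}}(t)$. Hence the mean $u_S(t)=\mathbb{E}[\Delta_S(t)]$, which is at most $u_S(0)+\lambda_st$, satisfies
\begin{align}\label{eqn:ode}
u_S'=\lambda_s-\frac{\lambda|S|}{n}u_S-\frac\lambda2\sum_{j\in\partial S}\big(u_S-u_{S\cup\{j\}}\big).
\end{align}
This has the form $u_S'=f-au_S$, where $a>0$ is a constant and $f=\lambda_s+\frac\lambda2\sum_{j\in\partial S}u_{S\cup\{j\}}$. If $f$ has a finite limit, then $u_S\to f(\infty)/a$ and $u_S'\to0$. This applies to $S=L$, where $f$ is constant, and then to every block by downward induction on $|S|$. Let $t\to\infty$ in (\ref{eqn:ode}) and divide by $\lambda_s$.
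\end{Proof}

We call the first term on the right of (\ref{eqn:balance}) the \emph{source term}, and the rest the \emph{gossip term}.

\section{Bounds on Age of Line Network}

\subsection{Lower Bound}

We look for a block that gains little from its neighbors. By (\ref{eqn:balance}), such a block has a large source term, so it is either large or stale.

\begin{lemma}\label{lemma:lower}
Every node $i$ in a line of $n_0$ nodes satisfies $v_i\geq\frac{n}{n_0}$ and $v_i\geq\sqrt n-\frac12$.
\end{lemma}

\begin{Proof}
By (\ref{eqn:monotone}) and (\ref{eqn:balance}), $v_i\geq v_L=\frac{n}{n_0}$.

Now let $S$ be a block that minimizes $v_S+\frac{|S|}{2}$. Comparing $S$ with $S\cup\{j\}$ gives $v_S-v_{S\cup\{j\}}\leq\frac12$ for each $j\in\partial S$. As $|\partial S|\leq2$, the gossip term in (\ref{eqn:balance}) is at most $\frac12$, and so $|S|v_S\geq\frac n2$. Comparing $S$ with $\{i\}$ and using the inequality of arithmetic and geometric means, we get
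\begin{align}
v_i+\frac12\geq v_S+\frac{|S|}{2}\geq\sqrt{2|S|v_S}\geq\sqrt n,
\end{align}
which is the second bound.
\end{Proof}

\subsection{Upper Bound}

\begin{lemma}\label{lemma:upper}
Every node $i$ in a line of $n_0$ nodes satisfies $v_i\leq\frac{n}{n_0}+3\sqrt n$.
\end{lemma}

\begin{Proof}
By (\ref{eqn:monotone}), all summands in (\ref{eqn:balance}) are nonnegative, so each is at most one. That is, $v_S\leq\frac{n}{|S|}$, and $v_S-v_{S\cup\{j\}}\leq2$ for $j\in\partial S$. Grow $\{i\}$, one neighbor at a time, into a block of size $k=\min\{n_0,\lceil\sqrt n\,\rceil\}$. Each of the $k-1$ steps lowers $v$ by at most $2$, and the final value is at most $\frac nk$. Therefore,
\begin{align}
v_i\leq2(k-1)+\frac nk\leq2\sqrt n+\max\Big\{\frac{n}{n_0},\sqrt n\Big\},
\end{align}
which implies the claim.
\end{Proof}

\section{Average Age of Ring Network with Jammers}

Let $n_0(i)$ be the size of the line that contains node $i$. The reciprocals $1/n_0(i)$ add up to one on each of the $\tilde n$ lines. Thus, wherever the jammers are placed,
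\begin{align}\label{eqn:count}
\frac1n\sum_{i=1}^n\frac{n}{n_0(i)}=\tilde n.
\end{align}
In the asymptotic statements below, $\lambda$, $\lambda_s$, $c>0$ and $\alpha\in[0,1]$ are fixed, and $\tilde n=cn^\alpha$ is understood up to rounding to an integer in $[1,n]$. In particular, $c\leq1$ if $\alpha=1$.

\subsection{Lower Bound on System Age}

\begin{theorem}\label{thm:lower}
For every placement of $1\leq\tilde n\leq n$ jammers on a ring of $n$ nodes, $\Delta^\ell\geq\frac{\lambda_s}{\lambda}\max\{\tilde n,\sqrt n-\frac12\}$. Hence, for $\tilde n=cn^\alpha$,
\begin{align}
\Delta^\ell=\begin{cases}
\Omega(n^\alpha), & \alpha\geq\frac12,\\
\Omega(\sqrt n), & \alpha<\frac12.
\end{cases}
\end{align}
\end{theorem}

\begin{Proof}
Average each bound of Lemma~\ref{lemma:lower} over the $n$ nodes, and use (\ref{eqn:count}) for the first.
\end{Proof}

\subsection{Upper Bound on System Age}

\begin{theorem}\label{thm:upper}
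For every placement of $1\leq\tilde n\leq n$ jammers on a ring of $n$ nodes, $\Delta^\ell\leq\frac{\lambda_s}{\lambda}(\tilde n+3\sqrt n)$. Hence, for $\tilde n=cn^\alpha$,
\begin{align}
\Delta^\ell=\begin{cases}
O(n^\alpha), & \alpha\geq\frac12,\\
O(\sqrt n), & \alpha<\frac12.
\end{cases}
\end{align}
\end{theorem}

\begin{Proof}
Average Lemma~\ref{lemma:upper} over the $n$ nodes and use (\ref{eqn:count}).
\end{Proof}

This completes the proof of (\ref{eqn:main}), and with it the proof of the scaling law of \cite{KU22}. For $\alpha>\frac12$, the two bounds agree to first order, so $\Delta^\ell=(1+o(1))\frac{\lambda_s}{\lambda}cn^\alpha$ uniformly over all placements.

\section{Comparison with Mini-Rings}

The comparison of a line with its mini-ring was not needed above. Since it is of independent interest, we show that it also follows from the choice of an extremal block.

The mini-ring is obtained by joining the two ends of $L$ with one more link. Exactly two links then enter each proper set of consecutive nodes. The proof of Lemma~\ref{lemma:balance} shows that the normalized age $r_k$ of such a set depends only on its size $k$, with $r_{n_0}=\frac{n}{n_0}=v_L$ and
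\begin{align}\label{eqn:ring}
1=\frac kn\,r_k+(r_k-r_{k+1}),\qquad 1\leq k<n_0.
\end{align}
As in (\ref{eqn:monotone}), $r_k\geq r_{k+1}\geq0$.

\begin{lemma}[{\cite[Sec.~IV]{KU22}}]
Every node $i$ of $L$ satisfies $r_1\leq v_i\leq2r_1$.
\end{lemma}

\begin{Proof}
Let the block $S$ minimize $v_S-r_{|S|}$, and put $k=|S|$. If $S\neq L$, then $v_S-v_{S\cup\{j\}}\leq r_k-r_{k+1}$ for each $j\in\partial S$. As $|\partial S|\leq2$, the gossip term is at most $r_k-r_{k+1}$, so (\ref{eqn:balance}) and (\ref{eqn:ring}) give $v_S\geq r_k$. This also holds if $S=L$. Hence $v_i-r_1\geq v_S-r_k\geq0$.

Next, let $S$ maximize $v_S-2r_{|S|}$, and again put $k=|S|$. If $S\neq L$, then $v_S-v_{S\cup\{j\}}\geq2(r_k-r_{k+1})$ for each $j\in\partial S$. As $|\partial S|\geq1$, the gossip term is at least $r_k-r_{k+1}$, so $v_S\leq r_k$. This also holds if $S=L$. Hence $v_i-2r_1\leq v_S-2r_k\leq0$.
\end{Proof}

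\section{Numerical Examples}

We evaluate (\ref{eqn:main}) for $\lambda_s=\lambda$ and $\tilde n=n^\alpha$, at the two exponents simulated in \cite{KU22}. The bounds below hold for all placements.
\begin{center}
\begin{tabular}{ccrrr}
\hline
$\alpha$ & $n$ & $\tilde n$ & lower bound & upper bound\\
\hline
$0.3$ & $2^{10}$ & $8$ & $31.5$ & $104$\\
$0.3$ & $2^{20}$ & $64$ & $1023.5$ & $3136$\\
$0.8$ & $2^{10}$ & $256$ & $256$ & $352$\\
$0.8$ & $2^{20}$ & $65536$ & $65536$ & $68608$\\
\hline
\end{tabular}
\end{center}
As $n$ grows, the ratio of the bounds tends to $3$ for $\alpha=0.3$ and to $1$ for $\alpha=0.8$. In the third row, equally spaced jammers leave lines of four nodes. Solving (\ref{eqn:balance}) on such a line gives an age of about $258.99$ at the two ends and $257.99$ at the two inner nodes, so that $\Delta^\ell\approx258.49$.

\end{document}
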